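\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\tyr}{\mathsf{r}}
\newcommand{\tyb}{\mathsf{b}}
\newcommand{\tym}{\mathsf{m}}
\newcommand{\typ}{\mathsf{p}}
\newcommand{\tyu}{\mathsf{u}}

\title{Which activations give uniform expressivity?\\ A zero-test criterion for GNNs}
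\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) with ReLU activation uniformly express every query of the logic GC2. Khalife and Tonelli-Cueto showed that this fails for bounded Pfaffian activations that approach their limit superpolynomially fast. We give a necessary and sufficient condition, valid for a class that contains all continuous asymptotically linear activations and all continuous periodic ones. GC2 is uniformly expressible if and only if some network in one variable, with skip connections, equals $1$ at $0$ and vanishes at every positive integer. If there is no such network, one fixed query with two quantifiers is inexpressible, even on trees. Consequently, every Pfaffian activation of at most linear growth fails, including $\arctan$, softplus, GELU, SiLU and Mish. This growth condition is sharp: it cannot be relaxed by any iterated logarithm, and every non-polynomial Pfaffian activation that grows like a power larger than one expresses all of GC2. We also classify the rational activations without real poles.
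\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) has finitely many parameters but can be run on graphs of any size. It expresses a vertex query \emph{uniformly} if one choice of parameters answers the query on all graphs with a fixed margin. The usual yardstick for this notion is the logic GC2, also known as graded modal logic. \citet{barcelo2020} proved that sum-aggregation GNNs with the clipped ReLU express every GC2 query, and that GNNs express no other first-order query. \citet{grohe2021} noted that the construction carries over to the ReLU and raised the case of other activations, such as the sigmoid and $\tanh$.

Two negative answers followed. \citet{khalife2023} ruled out polynomial activations. \citet{ktc2025} ruled out the bounded Pfaffian activations that converge faster than every inverse polynomial, which covers the sigmoid and $\tanh$. Theirs is the work closest to ours, and it is the result reported on this question in the survey of \citet{kuusisto2026}. They left open the characterization of the activations that give all of GC2. Their argument saturates the neurons at a vertex of large degree. It therefore applies neither to $\arctan$, which saturates slowly, nor to smooth versions of the ReLU, which do not saturate.

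Other work on the role of the activation addresses different questions. \citet{benedikt2026} and \citet{barcelo2026a,barcelo2026b} separate the ReLU from eventually constant activations, using queries outside GC2. If the GNN may depend on the order of the graph, every continuous non-polynomial activation gives all of GC2 \citep{schonherr2025}. For the sigmoid and $\tanh$, \citet{ktc2025} express any fixed GC2 query on graphs of degree at most $\Delta$ with size $O(\log\log\Delta)$.

\medskip\noindent\textbf{Main contributions.} First, we solve the characterization problem for a class of activations that we call regular. It contains every continuous function with finite limits, or finite limiting slopes, at $\pm\infty$. The criterion does not mention graphs: networks with the given activation must be able to test \emph{exactly} whether a natural number is zero. In the impossibility theorem of Khalife and Tonelli-Cueto, this removes the assumption on the rate of convergence and weakens boundedness to linear growth. Second, we show that linear growth is where impossibility ends. Beyond it, a GNN can use the degrees around a vertex to sharpen an approximate test as far as needed. This also shows that the extension of the polynomial result to all rational activations, stated by \citet{khalife2023}, needs a restriction on the degrees.

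Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:statements} the results. Sections~\ref{sec:negative} and~\ref{sec:positive} describe the negative and the positive constructions. Section~\ref{sec:discussion} lists what remains open. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $\N=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is the maximum norm. Bounds such as $\sigma(x)=O(|x|)$ refer to $|x|\to\infty$. Graphs are finite, simple and undirected, and each vertex $v$ has a color $\lambda(v)\in[\ell]$. We take $\ell\ge2$ unless stated otherwise, and call the first two colors red and blue. The positive results hold for every $\ell\ge1$. The model is that of \citet{ktc2025}.

\begin{definition}[NN and GNN]
A \emph{neural network} (NN) with activation $\sigma:\R\to\R$ is a map $T_k\circ\sigma\circ\cdots\circ\sigma\circ T_0$, where $k\ge0$, the $T_i$ are real affine maps, and $\sigma$ acts on each coordinate. A \emph{$\sigma$-GNN with $T\ge1$ iterations} is a list of such networks $\comb_t:\R^{d_t}\times\R^{d_t}\to\R^{d_{t+1}}$, $0\le t<T$, with $d_0=\ell$ and $d_T=1$. On a graph $G$ it computes
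\[
\xi^0(v,G)=e_{\lambda(v)},\qquad
\xi^{t+1}(v,G)=\comb_t\Big(\xi^t(v,G),\sum_{w\sim v}\xi^t(w,G)\Big),
\]
where $e_i$ is the $i$th unit vector and $w$ ranges over the neighbors of $v$. Its \emph{output} is $\xi=\xi^T$.
\end{definition}

\begin{definition}[GC2]
The \emph{GC2 queries} are generated from the true formula and the color predicates by $\lnot\phi(x)$, $\phi(x)\land\psi(x)$ and $\exists^{\ge K}y\,(E(x,y)\land\phi(y))$ with $K\ge1$. We abbreviate the last formula to $\Diamond^{\ge K}\phi$. The truth value of $Q$ at $v$ is $Q(v,G)\in\{0,1\}$.
\end{definition}

\begin{definition}[\citealp{khovanskii1991}]
A function $\sigma:\R\to\R$ is \emph{Pfaffian} if there are analytic functions $f_1,\ldots,f_r=\sigma$ on $\R$ and polynomials $P_i$ with $f_i'(x)=P_i(x,f_1(x),\ldots,f_i(x))$ for all $i$.
\end{definition}

\begin{example}\label{ex:list}
The following functions are Pfaffian and $O(|x|)$: the sigmoid $1/(1+e^{-x})$, $\tanh$, $\arctan$, softplus $\ln(1+e^x)$, SiLU $x/(1+e^{-x})$, GELU $\frac{x}{\sqrt{2\pi}}\int_{-\infty}^xe^{-u^2/2}\,du$, and Mish $x\tanh(\ln(1+e^x))$.
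\end{example}

\begin{definition}[Zero test]
Let $\U(\sigma)$ be the smallest real vector space of functions $\R\to\R$ that contains $1$ and the identity and is closed under $f\mapsto\sigma\circ f$. A \emph{zero test} for $\sigma$ is a function $z\in\U(\sigma)$ with
\[
z(0)=1\qquad\text{and}\qquad z(1)=z(2)=z(3)=\cdots=0.
\]
\end{definition}

Thus $\U(\sigma)$ consists of the functions of one variable computed by networks with skip connections. It is closed under composition. Indeed, for $f\in\U(\sigma)$, the functions $g$ with $g\circ f\in\U(\sigma)$ form a vector space with the closure properties in the definition.

\begin{definition}[Regular activation]
For $b\in\R$ put $\sigma_b(x)=\sigma(x+b)-\sigma(b)$. We call $\sigma$ \emph{regular} if it is uniformly continuous and every pointwise limit of a sequence of functions $\sigma_b$ lies in $\U(\sigma)$.
\end{definition}

\begin{proposition}\label{prop:regular}
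A continuous function $\sigma$ is regular if it is periodic. It is also regular if it is \emph{asymptotically linear}, meaning that there are $a_+,a_-\in\R$ with
\[
\sigma(x+h)-\sigma(x)\to a_\pm h\quad\text{as }x\to\pm\infty,\text{ uniformly for }|h|\le1.
\]
The latter holds if $\sigma$ has finite limits at $\pm\infty$, if $\sigma'(x)$ exists for large $|x|$ and has finite limits at $\pm\infty$, or if $\sigma$ is Pfaffian and $O(|x|)$.
\end{proposition}

\section{Statement of the contributions}\label{sec:statements}

\begin{definition}
A GNN with output $\xi$ \emph{expresses} $Q$ over a class of graphs if, for some $\epsilon<1/2$ and all graphs of the class, $\xi\ge1-\epsilon$ wherever $Q=1$ and $\xi\le\epsilon$ wherever $Q=0$. It does so \emph{uniformly} if the class consists of all graphs. We say that $\sigma$ \emph{expresses GC2} if each GC2 query is uniformly expressed by some $\sigma$-GNN.
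\end{definition}

The result that we improve is the following. Our proofs do not use it.

\begin{theorem}[\citealp{ktc2025}]\label{thm:ktc}
Let $\sigma$ be a bounded non-constant Pfaffian function that converges to its limit at $+\infty$ faster than every inverse polynomial. Then $\sigma$ does not express GC2.
\end{theorem}

Their witness is the query ``every neighbor has degree at least two'', on trees of depth two. We use deeper trees and the query
\[
Q_\star:=\Diamond^{\ge2}\,\lnot\,\Diamond^{\ge2}\,\mathsf{Red},
\]
which asks for at least two neighbors that each have at most one red neighbor.

\subsection{Characterization of Uniform Expressivity}

\begin{theorem}\label{thm:main}
A regular activation $\sigma$ expresses GC2 if and only if it has a zero test. More precisely:
\begin{enumerate}[label=(\alph*)]
\item If $\sigma$ is any function with a zero test, then for every GC2 query $Q$ there is a $\sigma$-GNN whose output equals $Q$ on all graphs.
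\item Let $\sigma$ be regular with no zero test, and let $\xi$ be the output of a $\sigma$-GNN with $T$ iterations. For every $\epsilon>0$ there is a tree $G$ of depth $T+5$ with vertices $s,s'$ such that
\[
Q_\star(s,G)=1,\qquad Q_\star(s',G)=0,\qquad|\xi(s,G)-\xi(s',G)|<\epsilon.
\]
\end{enumerate}
\end{theorem}

So a regular activation that expresses the single query $Q_\star$ over trees, with any margin, computes all of GC2 without error.

\begin{corollary}\label{cor:negative}
Let $\sigma$ be Pfaffian with $\sigma(x)=O(|x|)$, or continuous and periodic. Then no $\sigma$-GNN expresses $Q_\star$, even over trees. This applies to all bounded Pfaffian functions, to all functions of Example~\ref{ex:list}, and to $\sin$.
\end{corollary}

\begin{corollary}\label{cor:positive}
GC2 is expressed by softsign $x/(1+|x|)$, by $\sin(\pi x)/(\pi x)$, and by every non-affine function that is affine on a half-line, such as the ELU.
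\end{corollary}

The shape of the activation does not decide the question. Softsign and $\arctan$ are both bounded and strictly increasing, and both converge at rate $1/x$, yet they fall on opposite sides. The function $\sin(\pi x)/(\pi x)$ is bounded, Lipschitz and entire, and it is on the positive side.

For most activations the second color can be dropped.

\begin{theorem}\label{thm:onecolor}
Let $\sigma$ be regular with no zero test. Suppose that $\sigma(x)-a_+\max(x,0)-a_-\min(x,0)$ is bounded for some $a_+,a_-\in\R$. Then Theorem~\ref{thm:main}(b) holds for $\ell=1$, with $\mathsf{Red}$ replaced in $Q_\star$ by the GC2 query ``some neighbor has degree one''.
\end{theorem}

This covers all bounded Pfaffian functions and all of Example~\ref{ex:list}. In particular, Theorem~\ref{thm:ktc} is recovered for every number of colors.

\subsection{Linear Growth is the Threshold}

Let $\ln_j$ denote the $j$-fold iterated logarithm.

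\begin{theorem}\label{thm:superlinear}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\sigma$ be Pfaffian and not a polynomial. Suppose that, for some $p,\gamma>0$, $\sigma(x)$ is $O(|x|^p)$ but not $O(|x|^{1+\gamma})$. Then $\sigma$ expresses GC2.
\item For every $j\ge1$, some Pfaffian function with $\sigma(x)=O(|x|\ln_j|x|)$ expresses GC2.
\end{enumerate}
\end{theorem}

No Pfaffian function has a zero test (see the proof of Corollary~\ref{cor:negative}). Hence regularity cannot simply be omitted from Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:rational}
A rational function $P/R$ without real poles expresses GC2 if and only if it is not a polynomial and $\deg P\ge\deg R+2$.
\end{corollary}

\begin{remark}
The polynomial case is due to \citet{khalife2023}, whose main theorem asserts impossibility for all rational activations without real poles. Corollary~\ref{cor:rational} confirms that assertion for polynomials and for $\deg P\le\deg R+1$, and contradicts it otherwise. Example~\ref{ex:rational} is a counterexample that can be checked by hand. We prove all cases independently of that paper.
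\end{remark}

\section{Regular GNNs without a Zero Test: Impossibility}\label{sec:negative}

We describe here the trees used for Theorem~\ref{thm:main}(b) and the plan of the proof. The proof itself is in Appendix~\ref{app:negative}.

Fix $N\ge1$. Each vertex has a \emph{type}, which prescribes its color and its number of neighbors of each type. There are two \emph{markers} $\tyr$ and $\tyb$, a \emph{middle type} $\tym_k$ for each $k\in\{0,\ldots,N\}$, and a \emph{probe} $\typ_n$ for each $n=(n_0,\ldots,n_N)\in[N]^{N+1}$.

\begin{center}
\begin{tabular}{lll}
\toprule
type & color & neighbors\\
\midrule
$\tyr$ & red & one of each middle type\\
$\tyb$ & blue & one of each middle type\\
$\tym_k$ & blue & $k+1$ of type $\tyr$, \ $N-k+1$ of type $\tyb$, \ one of each probe type\\
$\typ_n$ & blue & $n_k$ of type $\tym_k$, for each $k$\\
\bottomrule
\end{tabular}
\end{center}

Let $\mu(\alpha,\alpha')$ be the prescribed number of neighbors of type $\alpha'$ for type $\alpha$. The tree $G_N$ has a root of type $\tym_0$. Each vertex of depth less than $T+5$ receives the children needed for its neighborhood, parent included, to agree with the table. Vertices of depth $T+5$ have no children. The construction is possible because $\mu(\alpha,\alpha')>0$ if and only if $\mu(\alpha',\alpha)>0$.

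The root has one child $s_n$ of each type $\typ_n$. The neighbors of $s_n$ are middle vertices with complete neighborhoods, and only type $\tym_0$ has fewer than two red neighbors. Hence
\begin{equation}\label{eq:query}
Q_\star(s_n,G_N)=1\iff n_0\ge2.
\end{equation}

Describing a graph by neighbor counts and unravelling it into a tree are standard tools. Varying the split between two colors at a fixed total degree also appears in \citet{barcelo2026b}. The point of the present table is that each middle vertex sees \emph{every} probe type exactly once. All probes therefore draw their messages from one common list, and a small difference between two probes is never sent back to them multiplied by a degree. This feedback is what calls for superpolynomial convergence in the proof of Theorem~\ref{thm:ktc}.

The proof has four steps.
\begin{enumerate}
\item The two markers receive the same messages, so their embeddings differ by an amount bounded independently of $N$.
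\item The embedding of $\tym_k$ is then a network in the variable $k$, with bounded weights and possibly huge biases. By regularity, its increments converge to functions in $\U(\sigma)$ along a subsequence.
\item Without a zero test, the limit at $k=0$ is an affine combination of finitely many limits at $k\ge1$. Dirichlet's theorem turns this into an approximate integer relation.
\item For large $N$ the tree contains two probes whose counts differ by this relation. The query separates them, while their outputs are close.
\end{enumerate}

\section{Uniform Expressivity beyond Linear Growth}\label{sec:positive}

\citet{ktc2025} handle graphs of degree at most $\Delta$ by making an approximate step function sharp enough for that $\Delta$. With a superlinear activation, the GNN can choose the sharpness itself, locally. We begin with the simplest instance. For a real function $f$ of the vertices, write $Af(v)=\sum_{w\sim v}f(w)$.

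\begin{example}\label{ex:rational}
Let $\sigma(x)=x^3+1/(1+x^2)$. Its odd part is $x^3$, whose translates span all polynomials of degree at most three. Its even part is $1/(1+x^2)$. So NNs compute every polynomial map and can compose it with $1/(1+x^2)$. Three iterations then compute
\[
d=A1,\qquad f=\frac1{1+\big(2(d-1)\,Ad\big)^2},\qquad\xi=1-Af.
\]
If $v$ has a neighbor $w$ of degree one, then $f(w)=1$ and $\xi(v)\le0$. Otherwise each neighbor $w$ has $d(w)\ge2$ and $Ad(w)\ge d(v)$, so $f(w)\le1/(4d(v)^2)$ and $\xi(v)\ge3/4$. This rational GNN uniformly expresses ``every neighbor has degree at least two''.
\end{example}

In general there is no exact multiplication. We replace it by the map $z\mapsto\sigma(D+z)-\sigma(D)$, which fixes $0$ and stretches its argument by about $\sigma'(D)$.

\begin{definition}[Amplifying activation]\label{def:amp}
A $C^1$ function $\sigma$ is \emph{amplifying} if there are $x_0\ge1$, $\gamma>0$ and a finite linear combination $\beta$ of functions $u\mapsto\sigma(au+b)$ such that:
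\begin{enumerate}[label=(\roman*)]
\item $|\sigma'|$ is bounded by a polynomial;
\item on $[x_0,\infty)$, $\sigma'$ is nondecreasing and at least $1$;
\item $\beta(0)=1$, and $|\beta(u)|\le x^{-\gamma}$ whenever $x\ge x_0$ and $|u|\ge\sigma'(x)/2$.
\end{enumerate}
\end{definition}

Theorem~\ref{thm:superlinear} follows from the next two statements, proved in Appendix~\ref{app:positive}. Note that the four activations $\pm\sigma(\pm x)$ give the same GNNs.

\begin{theorem}\label{thm:amp}
Every amplifying activation expresses GC2.
\end{theorem}

\begin{proposition}\label{prop:amp}
If $\sigma$ is as in Theorem~\ref{thm:superlinear}(a), then one of the functions $\pm\sigma(\pm x)$ is amplifying. For each $j\ge1$ there is an amplifying Pfaffian function that is $O(|x|\ln_j|x|)$.
\end{proposition}

\section{Discussion and open questions}\label{sec:discussion}

For regular activations, uniform expressivity of GC2 requires an exact identity at all the positive integers. A good approximation does not replace it, which is why smoothing the ReLU into softplus or GELU loses queries. The loss persists if mean, maximum and minimum aggregation and a global readout are added (Remark~\ref{rem:agg}).

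Several questions remain. Among Pfaffian activations, we have not classified those that grow faster than every polynomial, nor the superlinear ones of growth $|x|^{1+o(1)}$, such as $x\ln(1+x^2)$. Our trees have a depth that depends on the number of iterations. We do not determine whether the query and the depth-two trees of \citet{ktc2025} also defeat $\arctan$ or softplus. The proof uses compactness, so it gives no bound on the degree at which a given GNN starts to fail. Finally, we do not know the exact fragment of GC2 that sigmoid GNNs express.

\appendix

\section{Facts about Pfaffian and Regular Functions}

We use two classical results.

\begin{proposition}[\citealp{khovanskii1991}]\label{prop:khov}
The Pfaffian functions on $\R$ are closed under linear combinations, products, composition, derivatives, antiderivatives, and reciprocals of nowhere vanishing functions. A Pfaffian function on $\R$ that is not identically zero has finitely many zeros.
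\end{proposition}

In particular, near $+\infty$ and near $-\infty$, a Pfaffian function is monotone and has constant sign.

\begin{proposition}[Dirichlet; see {\citealp[Chapter XI]{hardy1979}}]\label{prop:dirichlet}
For all $\theta\in\R^K$ and $\delta>0$ there are an integer $q\ge1$ and $a\in\Z^K$ with $\|q\theta-a\|<\delta$.
\end{proposition}

The following lemma is standard.

\begin{lemma}\label{lem:derivative}
If $f$ is Pfaffian and $f(x)=O(|x|^p)$ with $p\in\R$, then $f'(x)=O(|x|^{p-1})$.
\end{lemma}
\begin{proof}
For large $|x|$, $f'$ is monotone between $x/2$ and $2x$. So $f'(x)$ lies between $(f(x)-f(x/2))/(x/2)$ and $(f(2x)-f(x))/x$. Both quotients are $O(|x|^{p-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Suppose that $\sigma_{b_N}\to\tau$ pointwise.

A continuous periodic $\sigma$ is uniformly continuous. We may take all $b_N$ in one period and pass to a subsequence with a limit $b$. Then $\tau=\sigma_b\in\U(\sigma)$.

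Now let $\sigma$ be continuous and asymptotically linear. Given $\epsilon>0$, there is $R$ such that $|\sigma(x+h)-\sigma(x)|\le\max(|a_+|,|a_-|)|h|+\epsilon$ for $|x|\ge R$ and $|h|\le1$. Together with uniform continuity on $[-R-1,R+1]$, this gives uniform continuity on $\R$. Pass to a subsequence with $b_N\to b\in[-\infty,\infty]$. If $b$ is finite, then $\tau=\sigma_b$. If $b=\pm\infty$, splitting $x$ into steps of length at most one gives $\tau(x)=a_\pm x$. In both cases $\tau\in\U(\sigma)$.

If $\sigma$ has finite limits, it is asymptotically linear with $a_\pm=0$. If $\sigma'$ has finite limits, apply the mean value theorem. If $\sigma$ is Pfaffian and $O(|x|)$, then $\sigma'$ is bounded by Lemma~\ref{lem:derivative} and monotone near $\pm\infty$, so it has finite limits.
\end{proof}

\section{Proofs of the Impossibility Results}\label{app:negative}

\subsection{Embeddings on the trees $G_N$}

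In this subsection $\sigma$ is arbitrary. Fix a $\sigma$-GNN with $T$ iterations. For a type $\alpha$, let $\xi_N^0(\alpha)$ be the unit vector of its color, and put
\[
S_N^t(\alpha)=\sum_{\alpha'}\mu(\alpha,\alpha')\,\xi_N^t(\alpha'),\qquad
\xi_N^{t+1}(\alpha)=\comb_t\big(\xi_N^t(\alpha),S_N^t(\alpha)\big).
\]
A vertex $v$ of type $\alpha$ and depth at most $T+5-t$ satisfies $\xi^t(v,G_N)=\xi_N^t(\alpha)$. This follows by induction on $t$, because a vertex of depth at most $T+4-t$ has the prescribed neighbors, all of depth at most $T+5-t$. In particular,
\begin{equation}\label{eq:output}
\xi(s_n,G_N)=\xi_N^T(\typ_n).
\end{equation}

Define
\[
h_N^t=\xi_N^t(\tyr)-\xi_N^t(\tyb),\qquad
y_N^t=\xi_N^t(\tyr)+(N+1)\,\xi_N^t(\tyb)+\sum_n\xi_N^t(\typ_n).
\]
By the table, $S_N^t(\tym_k)=k\,h_N^t+y_N^t$. For real $x$, let
\begin{equation}\label{eq:F}
F_N^0(x)=\xi_N^0(\tym_0),\qquad F_N^{t+1}(x)=\comb_t\big(F_N^t(x),\,x\,h_N^t+y_N^t\big).
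\end{equation}
All middle types have the same color, so $\xi_N^t(\tym_k)=F_N^t(k)$ for $0\le k\le N$.

\begin{lemma}\label{lem:probes}
Let $c=(c_0,\ldots,c_K)\in\Z^{K+1}$ with $c_0\ge1$, and let $N\ge K+1+\|c\|$. There are $n,n'\in[N]^{N+1}$ with $Q_\star(s_n,G_N)=1$, $Q_\star(s_{n'},G_N)=0$ and
\[
S_N^t(\typ_n)-S_N^t(\typ_{n'})=\sum_{k=0}^Kc_kF_N^t(k)\qquad(0\le t<T).
\]
\end{lemma}
\begin{proof}
Set $c_k=0$ for $k>K$, and take $n_k=1+\max(c_k,0)$ and $n'_k=1+\max(-c_k,0)$. Then $n-n'=c$, which gives the identity. Also $n_0\ge2$ and $n'_0=1$, so \eqref{eq:query} gives the truth values.
\end{proof}

\subsection{A compactness lemma}

Call a sequence $(f_N)$ of functions $\R\to\R$ \emph{tight} if every subsequence has a further subsequence along which $f_N-f_N(0)$ converges pointwise to an element of $\U(\sigma)$. No bound on $f_N(0)$ is required.

\begin{lemma}\label{lem:tight}
Let $\sigma$ be regular. The tight sequences form a vector space. This space contains $(x\mapsto a_Nx+b_N)$ whenever $(a_N)$ is bounded. If $(f_N)$ is tight, so is $(\sigma\circ f_N)$.
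\end{lemma}
\begin{proof}
The first claim follows by extracting subsequences twice. The second follows by extracting a subsequence along which $a_N$ converges.

For the third, start from any subsequence and refine it so that $f_N-f_N(0)\to f\in\U(\sigma)$. Put $b_N=f_N(0)$. The functions $\sigma_{b_N}$ vanish at $0$ and share the modulus of continuity of $\sigma$. By the Arzel\`a--Ascoli theorem, they converge locally uniformly to some $\tau$ along a further subsequence. Regularity gives $\tau\in\U(\sigma)$. For each $x$,
\[
\sigma(f_N(x))-\sigma(f_N(0))=\sigma_{b_N}\big(f_N(x)-f_N(0)\big)\longrightarrow\tau(f(x)),
\]
and $\tau\circ f\in\U(\sigma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{proof}
Each $\comb_t$ is a composition of uniformly continuous maps. Hence the nondecreasing function
\[
\omega(\delta)=\max_{t<T}\ \sup_{\|u-u'\|\le\delta}\|\comb_t(u)-\comb_t(u')\|
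\]
tends to $0$ as $\delta\to0$. It is finite for every $\delta$, as one sees by subdividing the segment from $u$ to $u'$. For $\eta>0$, define $\rho_0=0$ and $\rho_{t+1}=\omega(\max(\rho_t,\eta))$. Then $\rho_T\to0$ as $\eta\to0$. Fix $\eta\in(0,1)$ with $\rho_T<\epsilon$. This choice does not depend on $N$.

\smallskip\emph{Step 1: the markers stay at bounded distance.}
We have $\|h_N^0\|=1$. Since $S_N^t(\tyr)=S_N^t(\tyb)$, we also have $\|h_N^{t+1}\|\le\omega(\|h_N^t\|)$. Thus
\begin{equation}\label{eq:bounded}
\sup_N\|h_N^t\|<\infty\qquad(0\le t<T).
\end{equation}

\emph{Step 2: passage to the limit.}
By \eqref{eq:bounded} and Lemma~\ref{lem:tight}, each coordinate of $x\mapsto x\,h_N^t+y_N^t$ forms a tight sequence. So does each coordinate of the constant map $F_N^0$. The recursion \eqref{eq:F} applies only fixed affine maps and $\sigma$. By the same lemma, each coordinate of each $F_N^t$ forms a tight sequence.

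Let $F_N=(F_N^0,\ldots,F_N^{T-1}):\R\to\R^d$, where $d=d_0+\cdots+d_{T-1}$. There is then an infinite set $I\subseteq\N$ along which
\[
F_N-F_N(0)\longrightarrow\Phi\quad\text{pointwise},
\]
where all coordinates of $\Phi:\R\to\R^d$ lie in $\U(\sigma)$.

\smallskip\emph{Step 3: an integer relation.}
Put $V(x)=(1,\Phi(x))\in\R^{d+1}$. Suppose that $V(0)$ is not in the span of $V(1),V(2),\ldots$. Then some linear form $\Lambda$ vanishes on this span and has $\Lambda(V(0))=1$. But then $\Lambda\circ V\in\U(\sigma)$ is a zero test, which is excluded. Hence
\[
V(0)=\sum_{k=1}^K\theta_kV(k)\qquad\text{for some }K\ge1\text{ and }\theta\in\R^K.
\]
Apply Proposition~\ref{prop:dirichlet} with $\delta=\eta/\sum_{k=1}^K\|V(k)\|$. Set $c_0=q\ge1$ and $c_k=-a_k$ for $k\in[K]$. Then
\[
\Big\|\sum_{k=0}^Kc_kV(k)\Big\|=\Big\|\sum_{k=1}^K(q\theta_k-a_k)V(k)\Big\|<\eta.
\]
The first coordinate of this vector is an integer, and $\eta<1$. Therefore
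\begin{equation}\label{eq:relation}
\sum_{k=0}^Kc_k=0\qquad\text{and}\qquad\Big\|\sum_{k=0}^Kc_k\Phi(k)\Big\|<\eta.
\end{equation}

\emph{Step 4: two probes with close outputs.}
The vector $c$ is now fixed. By the first part of \eqref{eq:relation}, as $N\to\infty$ in $I$,
\[
\sum_{k=0}^Kc_kF_N(k)=\sum_{k=0}^Kc_k\big(F_N(k)-F_N(0)\big)\longrightarrow\sum_{k=0}^Kc_k\Phi(k).
\]
Choose $N\in I$ with $N\ge K+1+\|c\|$ for which the left side has norm less than $\eta$. Take $n,n'$ from Lemma~\ref{lem:probes}. Then $\|S_N^t(\typ_n)-S_N^t(\typ_{n'})\|<\eta$ for all $t<T$. The two probes have the same color, so induction on $t$ gives
\[
\|\xi_N^t(\typ_n)-\xi_N^t(\typ_{n'})\|\le\rho_t\qquad(0\le t\le T).
\]
By \eqref{eq:output}, the tree $G=G_N$ and the vertices $s=s_n$ and $s'=s_{n'}$ have the required properties.
\end{proof}

\begin{remark}\label{rem:agg}
The same proof applies if $\comb_t$ also receives the mean, maximum and minimum over the neighbors, and a vector computed from the whole graph. Consider three groups of types: the markers, the middle types, and the pair $\typ_n,\typ_{n'}$. Within a group, all types have the same set of neighboring types and the same degree; for the last group this is $\sum c_k=0$. So the maximum, the minimum and the global vector are the same throughout a group, and the mean is the sum divided by a common positive integer. Steps 1 and 4 are therefore unchanged. In \eqref{eq:F}, the new arguments are affine in $x$ with bounded slope, so Steps 2 and 3 are unchanged too.
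\end{remark}

\subsection{Proofs of Corollary~\ref{cor:negative} and Theorem~\ref{thm:onecolor}, and polynomial activations}

\begin{proof}[Proof of Corollary~\ref{cor:negative}]
In both cases $\sigma$ is regular by Proposition~\ref{prop:regular}. It remains to exclude a zero test.

If $\sigma$ is Pfaffian, so is every element of $\U(\sigma)$. A zero test has infinitely many zeros and is not identically zero, contrary to Proposition~\ref{prop:khov}.

If $\sigma$ is periodic, rescale its argument so that $1$ is a period. This does not change $\U(\sigma)$. Consider the functions $x\mapsto ax+\Psi(x\theta)$, where $a\in\R$, $\theta\in\R^K$ for some $K$, and $\Psi:\R^K\to\R$ is continuous and $\Z^K$-periodic. They form a vector space containing $1$ and the identity. This space is closed under composition with $\sigma$, because
\[
\sigma(ax+\Psi(x\theta))=\widetilde\Psi(xa,x\theta)\qquad\text{for }\widetilde\Psi(u,w)=\sigma(u+\Psi(w)).
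\]
So a zero test would have this form, and $a=0$ since $\Psi$ is bounded. By Proposition~\ref{prop:dirichlet}, the values $\Psi(q\theta)=0$ at integers $q\ge1$ would come arbitrarily close to $\Psi(0)=1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onecolor}]
Give all types the same color. Add three types $\tyu_1,\tyu_2,\tyu_3$, with the following new nonzero counts:
\[
\mu(\tyr,\tyu_1)=\mu(\tyr,\tyu_3)=1,\quad\mu(\tyb,\tyu_2)=2,\qquad
\mu(\tyu_1,\tyr)=1,\quad\mu(\tyu_2,\tyb)=2,\quad\mu(\tyu_3,\tyr)=3.
\]
Build $G_N$ as before. The only type of degree one is $\tyu_1$, and vertices of depth at most four have complete neighborhoods. So a vertex of depth at most three has a neighbor of degree one exactly when its type is $\tyr$. Thus \eqref{eq:query} holds for the modified query. The rows of the middle types and of the probes have not changed, so only \eqref{eq:bounded} needs a new proof.

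In what follows, $O(1)$ is independent of $N$. Let $H_t$ be obtained from $\comb_t$ by deleting all biases and replacing $\sigma$ with $a_+\max(x,0)+a_-\min(x,0)$. Then $H_t$ is Lipschitz and $H_t(jw)=jH_t(w)$ for $j>0$. By induction over the layers, $\comb_t-H_t$ is bounded on its whole domain. We claim that
\[
\xi_N^t(\tyb)=\xi_N^t(\tyr)+O(1),\qquad\xi_N^t(\tyu_j)=j\,\xi_N^t(\tyu_1)+O(1)\quad(j=1,2,3).
\]
This is clear for $t=0$. Assume it for $t$. Then $S_N^t(\tyu_j)=j\,\xi_N^t(\tyr)+O(1)$, and so
\[
\xi_N^{t+1}(\tyu_j)=j\,H_t\big(\xi_N^t(\tyu_1),\xi_N^t(\tyr)\big)+O(1)=j\,\xi_N^{t+1}(\tyu_1)+O(1).
\]
Moreover,
\[
S_N^t(\tyr)-S_N^t(\tyb)=\xi_N^t(\tyu_1)+\xi_N^t(\tyu_3)-2\,\xi_N^t(\tyu_2)=O(1).
\]
Since $\omega$ is finite, $\xi_N^{t+1}(\tyb)=\xi_N^{t+1}(\tyr)+O(1)$. This proves the claim, and with it \eqref{eq:bounded}.
\end{proof}

The same trees give a short proof of the polynomial case of \citet{khalife2023}, which we need for Corollary~\ref{cor:rational}.

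\begin{lemma}\label{lem:polynomial}
If $\sigma$ is a polynomial, no $\sigma$-GNN expresses $Q_\star$ uniformly.
\end{lemma}
\begin{proof}
By \eqref{eq:F}, there is $K\ge1$, independent of $N$, such that all coordinates of all $F_N^t$ are polynomials of degree less than $K$. For $c_k=(-1)^k\binom Kk$ we then have $\sum_kc_kF_N^t(k)=0$. The two probes of Lemma~\ref{lem:probes} receive equal sums at every iteration, so their outputs are equal.
\end{proof}

\section{Proofs of the Expressivity Results}\label{app:positive}

\subsection{A space of GNN outputs}

An \emph{embedding} is a real function of pairs $(v,G)$. Inequalities between embeddings are meant for all such pairs. We use a calculus similar to the language MPLang of \citet{geerts2022}, arranged so that no identity neurons are needed. As in \citet{barcelo2020}, queries are then evaluated one subformula at a time.

Let $\cE_0$ be the span of the color indicators, which contains $1$. Let $\cE_{t+1}$ be the span of $1$ and of all $\sigma(f+Ag)$ with $f,g\in\cE_t$. Put $\cE=\bigcup_t\cE_t$ and $\cF=\{f+Ag:f,g\in\cE\}$.

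\begin{lemma}\label{lem:calculus}
Let $\sigma$ be non-constant. Then $\cE\subseteq\cF$ are vector spaces, and:
\begin{enumerate}[label=(\roman*)]
\item every element of $\cE$ is the output of a $\sigma$-GNN;
\item if $f\in\cF$, then $\sigma(f)\in\cE$, and $\phi(f)\in\cF$ for all $\phi\in\U(\sigma)$;
\item every $\{0,1\}$-valued element of $\cF$ lies in $\cE$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $a,b$ with $\sigma(a)\ne\sigma(b)$. The function
\[
\iota(x)=\frac{\sigma(a+(b-a)x)-\sigma(a)}{\sigma(b)-\sigma(a)}
\]
fixes $0$ and $1$. Applying it to the color indicators gives $\cE_0\subseteq\cE_1$. By induction $\cE_t\subseteq\cE_{t+1}$ for all $t$. So $\cE$ and $\cF$ are vector spaces, and $\sigma(\cF)\subseteq\cE\subseteq\cF$. Now (ii) follows from the definition of $\U(\sigma)$, and (iii) follows from $f=\iota(f)$.

For (i), we show that for $t\ge1$ every finite tuple from $\cE_t$ is the vector $\xi^t$ of some GNN. Such a tuple is built from finitely many $f,g\in\cE_{t-1}$. These are linear functions of $\xi^0$ if $t=1$. If $t>1$, they are coordinates of some $\xi^{t-1}$ by induction. A combination function with one hidden layer, whose neurons are the required $\sigma(f+Ag)$, then produces the tuple.
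\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:positive}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $z$ be a zero test. It is not affine, so $\sigma$ is not constant. For $j\in\N$, define $z_j\in\U(\sigma)$ recursively by
\[
z_j(x)=z(x-j)-\sum_{i=0}^{j-1}z(i-j)\,z_i(x).
\]
By induction on $j$, $z_j(k)=\mathbf 1[k=j]$ for all $k\in\N$. The true formula and the colors lie in $\cE$. If the queries $Q,Q'$ lie in $\cE$, then by Lemma~\ref{lem:calculus} so do
\[
\lnot Q=1-Q,\qquad Q\land Q'=z_2(Q+Q'),\qquad\Diamond^{\ge K}Q=1-\sum_{j=0}^{K-1}z_j(AQ).
\]
Hence every GC2 query is the output of a $\sigma$-GNN.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
We exhibit zero tests. For softsign, take $z(x)=\frac23\big(1+\sigma(x-1)-2\sigma(2x-1)\big)$. Then $z(0)=1$, and $z(k)=\frac23\big(1+\frac{k-1}k-\frac{2k-1}k\big)=0$ for $k\ge1$. The function $\sin(\pi x)/(\pi x)$ is its own zero test.

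In the last case we may assume, after a reflection, that $\sigma$ agrees with an affine function $L$ on $[a,\infty)$. Put $f=\sigma-L$ and choose $b<a$ with $f(b)\ne0$. Then $f(b+(a-b)x)/f(b)$ is a zero test.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:amp}}

\begin{proof}
Let $x_0,\gamma,\beta$ be as in Definition~\ref{def:amp}. For integers $r\ge1$, define the embedding
\[
W_r(v,G)=\big(2+\max\{\deg u:\operatorname{dist}(u,v)\le r\}\big)^r.
\]
We have $W_r\ge2^r$ and $W_rW_{r'}\le W_{r+r'}$. So any fixed polynomial in finitely many $W_r$ is bounded by a single $W_m$. For adjacent $v$ and $w$ we have $W_{r+1}(v)\ge\max(\deg v,\deg w)\,W_r(w)$. Using this in both directions gives
\begin{equation}\label{eq:W}
AW_r\le W_{r+1},\qquad A(1/W_{r+1})\le1/W_r.
\end{equation}

\emph{Step 1: each $f\in\cE$ satisfies $|f|\le W_r$ for some $r$.}
By Definition~\ref{def:amp}(i), $|\sigma|$ is bounded by a polynomial. The claim follows from \eqref{eq:W} by induction along the spaces $\cE_t$.

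\smallskip\emph{Step 2: for each $r$, some $D\in\cE$ satisfies $D\ge W_r$.}
Write $Bf=2f+Af$; this operator preserves inequalities. Put $D_0=1$ and $D_{i+1}=\sigma(x_0+BD_i)-\sigma(x_0)\in\cE$. Since $\sigma'\ge1$ on $[x_0,\infty)$, induction gives $D_i\ge B^i1$.

Let $f\ge0$. Counting the walks of length two that return to their start gives $B^2f\ge(2+\deg)f$. Hence $B^{2r}1\ge(2+\deg)^r$. Also, $B^rf(v)\ge f(u)$ whenever $\operatorname{dist}(u,v)\le r$. Therefore $D_{3r}\ge B^r(B^{2r}1)\ge W_r$.

\smallskip\emph{Step 3: equality tests.}
Call an embedding $n$ \emph{approximable from} a space if, for every $m\ge1$, that space contains some $f$ with $|f-n|\le1/W_m$. We claim that if $n$ is $\N$-valued and approximable from $\cF$, then $\mathbf 1[n=j]$ is approximable from $\cE$ for each $j\in\N$.

Fix $j$ and $r$, and make the following choices in order.
\begin{itemize}
\item By Step 2, choose $D\in\cE$ with $D\ge x_0$ and $D^\gamma\ge W_r$.
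\item By Step 1 and Definition~\ref{def:amp}(i), choose $p$ with $\sigma'(D+j+2)\le W_p$.
\item Let $L\ge1$ be a Lipschitz constant of $\beta$ on $[-1,1]$, and choose $m$ with $W_m\ge LW_pW_r$.
\item Choose $f\in\cF$ with $|f-n|\le1/W_m\le1/2$.
\end{itemize}
Put
\[
u=\sigma(D+1+f)-\sigma(D+1+j).
\]
By Lemma~\ref{lem:calculus}, $u$ and $\beta(u)$ lie in $\cE$. Both arguments of $\sigma$ are at least $D$, and $\sigma'$ is positive and nondecreasing on $[D,\infty)$.

Where $n\ne j$, we have $|f-j|\ge1/2$. So $|u|\ge\sigma'(D)/2$, and $|\beta(u)|\le D^{-\gamma}\le1/W_r$. Where $n=j$, we have $|u|\le\sigma'(D+j+2)/W_m\le1/(LW_r)$, and so $|\beta(u)-1|\le1/W_r$. This proves the claim.

\smallskip\emph{Step 4: every GC2 query is approximable from $\cE$.}
The true formula and the colors lie in $\cE$. Suppose that $Q$ and $Q'$ are approximable from $\cE$. Then so is $1-Q$. The $\N$-valued embedding $Q+Q'$ is approximable from $\cF$ because $W_{m+1}\ge2W_m$. The same holds for $AQ$ by \eqref{eq:W}. Step 3 now applies to
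\[
Q\land Q'=\mathbf 1[Q+Q'=2],\qquad\Diamond^{\ge K}Q=1-\sum_{j=0}^{K-1}\mathbf 1[AQ=j].
\]
Thus every GC2 query is within $1/W_2\le1/4$ of an element of $\cE$. By Lemma~\ref{lem:calculus}(i), that element is the output of a $\sigma$-GNN.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:amp} and Corollary~\ref{cor:rational}}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
Let $\sigma,p,\gamma$ be as in Theorem~\ref{thm:superlinear}(a). We may take $p$ to be an integer. After a change of signs, $\sigma(x)/x^{1+\gamma}$ is unbounded above as $x\to+\infty$. The Pfaffian function $\sigma'(x)-(1+x^2)^{\gamma/2}$ has constant sign near $+\infty$. If it were nonpositive there, integration would bound $\sigma(x)/x^{1+\gamma}$ from above. So $\sigma'(x)\ge x^\gamma$ for large $x$. Since $\sigma'$ is eventually monotone, condition (ii) of Definition~\ref{def:amp} holds for all large $x_0$. Condition (i) follows from Lemma~\ref{lem:derivative}.

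For (iii), consider the finite difference
\[
\beta_0(x)=\sum_{i=0}^{p+2}(-1)^{p+2-i}\binom{p+2}i\sigma(x+i).
\]
It equals the derivative $\sigma^{(p+2)}$ at some point of $[x,x+p+2]$. Repeated use of Lemma~\ref{lem:derivative} gives $\beta_0(x)=O(|x|^{-2})$. If $\beta_0$ vanished on $\N$, then $\sigma$ would agree with a polynomial on $\N$, and hence on $\R$ by Proposition~\ref{prop:khov}. So $\beta_0(a)\ne0$ for some $a$. Put $\beta(u)=\beta_0(a+u)/\beta_0(a)$. Then $\beta(0)=1$ and $|\beta(u)|\le C/u^2$ for some constant $C$. For large $x$ and $|u|\ge\sigma'(x)/2$, this gives $|\beta(u)|\le4Cx^{-2\gamma}\le x^{-\gamma}$.

For the second assertion, let $g$ be the $j$-fold iterate of $y\mapsto e^y-1$, an increasing bijection of $[0,\infty)$. Put
\[
L(x)=g^{-1}(x^2),\qquad\beta(x)=e^{-g(x^2)},\qquad\sigma(x)=\int_0^xL(u)\,du+\beta(x).
\]
These functions are Pfaffian by Proposition~\ref{prop:khov}; for $L$, note that $\ln(1+f)$ is an antiderivative of $f'/(1+f)$ when $f\ge0$. The function $L$ is even, increases to infinity on $[0,\infty)$, and is $O(\ln_j|x|)$. So $\sigma(x)=O(|x|\ln_j|x|)$ and $\beta(u)=(\sigma(u)+\sigma(-u))/2$.

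Since $\beta$ is bounded, Lemma~\ref{lem:derivative} gives $\sigma'(x)=L(x)+O(1/|x|)$. Together with the eventual monotonicity of $\sigma'$, this yields (i) and (ii). Finally, $\beta(0)=1$. If $x$ is large and $|u|\ge\sigma'(x)/2$, then $u^2\ge L(x)$, so $0<\beta(u)\le e^{-x^2}\le1/x$. This is (iii) with $\gamma=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rational}]
A rational function without real poles is Pfaffian. If it is a polynomial, apply Lemma~\ref{lem:polynomial}. If $\deg P\le\deg R+1$, apply Corollary~\ref{cor:negative}. In the remaining case, Theorem~\ref{thm:superlinear}(a) applies with $p=\deg P-\deg R$ and $\gamma=1/2$.
\end{proof}

\end{document}
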